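# Unweighted Least Squares Methods for an Arbitrary Norm on $\mathbb R^m$, with Sharp Dimension-Free Rates in $l_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that minimizes the residual of an overdetermined linear system in an arbitrary norm, using the matrix only through two unweighted least squares solves per iteration. Neither smoothness nor strict convexity is assumed. After $k>\beta^2\Lambda$ iterations the relative duality gap is at most $\beta^2\Lambda/k$, where $\Lambda$ bounds the operator norm of the least squares residual map and $\beta$ is the UMD constant of the norm. For a general norm, the remaining steps are shown to be well defined, but their cost is not bounded. For $l_p$, $1<p<\infty$, they reduce to monotone scalar equations. For $p\ne2$, a restarted version then reaches relative accuracy $\varepsilon$ with $O_p(\Lambda\varepsilon^{-|1/2-1/p|})$ solves, whatever the size of the system. When the dimension is unrestricted and $\Lambda$ exceeds a constant depending on $p$, this order is optimal among deterministic methods that see the matrix only through least squares residuals.

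## 1. Introduction

Let $A$ be a real $m\times n$ matrix of any rank, and let $b\in\mathbb R^m$ lie outside its range. We study the minimization of

$$\|b-Ax\|$$

by methods that repeatedly change the right-hand side and solve the resulting system in the ordinary least squares sense. Such a method needs only one factorization of $A$, or one fast transform.

Owens and Sreedharan [16, Theorem 4.6] proved that a method of this kind, with two solves per iteration, converges to the primal and dual solutions when the norm is smooth and strictly convex. Their theorem gives no rate. We present a different iteration, also with two solves, for which both hypotheses can be dropped and the rate is explicit.

Let $E$ map a right-hand side to its least squares residual, and let $\Lambda\ge\|E\|$ in the operator norm induced by $\|\cdot\|$. Let $\beta$ be the UMD constant of the norm, defined in Section 2. It does not depend on $A$ or $b$. It is bounded independently of $m$ for the $l_p$ and Schatten $p$-norms, $1<p<\infty$, and by a power of $\log m$ at the endpoints [8, 10]. We prove the following.

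1. For every norm, the relative duality gap after $k>\beta^2\Lambda$ iterations is at most $\beta^2\Lambda/k$. The residuals converge if the norm is strictly convex, and the dual vectors converge if it is smooth (Theorem 4.3).
2. For $l_p$ with $1<p<\infty$, $p\neq2$, a relative gap $\varepsilon$ is reached with $O_p(\Lambda\varepsilon^{-\sigma})$ solves, where $\sigma=|1/2-1/p|$ (Corollary 4.6).
3. For deterministic methods, unrestricted dimension, and $\Lambda$ above a constant, the second bound is optimal up to a factor depending on $p$. The first is optimal up to an absolute constant in the class of norms with $\beta\le2$ (Theorem 5.2).

Several later developments give rates with a fixed least squares solver. Euclidean splitting methods, such as that of Chambolle and Pock [6], pay for the distortion between $\|\cdot\|$ and the Euclidean norm. For $l_p$ this distortion is $m^\sigma$, and restarting gives $O_p(m^\sigma\varepsilon^{-\sigma})$ solves. See Xin and Deng [20] for a recent smoothing method when $p<2$. One always has $\|E\|\le m^\sigma$, and $\|E\|$ can stay bounded as $m$ grows.

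Non-Euclidean gradient methods depend on $\Lambda$ instead; see Kelner, Lee, Orecchia, and Sidford [12] and Sherman [17]. With $r=\max\{p,p/(p-1)\}$, the accelerated method of Nemirovskii and Nesterov [15], applied with restarts to the primal or the dual problem, gives

$$O_p\big((\Lambda\varepsilon^{-\sigma})^{2r/(r+2)}\big)$$

solves. The underlying rate is optimal for black-box smooth functions [9]. Our second result lowers the exponent $2r/(r+2)$ to $1$. For $l_\infty$, Sherman's area convexity [18] achieves nearly linear dependence on $\Lambda/\varepsilon$. It requires products with the entrywise absolute value of the operator, which a least squares solver does not supply. Corollary 4.4 obtains this dependence without them.

Methods that reweight the rows use a stronger operation; see [1, 3, 7, 11]. Their bounds are logarithmic in $1/\varepsilon$ but grow as a power of $m$ or $n$, and each change of weights gives a new linear system. They remain superior at very high accuracy.

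Our iteration has the form of the primal–dual method in [6]. The usual non-Euclidean versions of such methods [14] need strongly convex regularizers for both the norm and its dual, and in $l_p$, $p\ne 2$, this costs a power of $m$. We replace the regularizers by potentials that depend on the past increments and are built from Burkholder's functions [4, 5]. Foster, Rakhlin, and Sridharan [8] used these functions to obtain adaptive regret bounds in online learning, and we borrow that idea. Here the potentials generate negative square functions of the increments, which cancel the accumulated primal–dual coupling error.

Section 2 contains the duality theory and the potentials, and Section 3 states the algorithm. Section 4 shows that its steps can be carried out and proves the rates. Section 5 gives the lower bounds. Arithmetic and auxiliary steps are taken to be exact, and no numerical experiments are reported.

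## 2. Preliminaries and Duality Theory

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|'$ for the norm dual to $\|\cdot\|$. The map $E$ is the orthogonal projection onto $K=\operatorname{Ker}(A^T)$, and one evaluation of $E$ is called a *solve*. Put $s=Eb\ne0$. As in [16], the primal and dual problems are

$$\text{Minimize }\|t\|\text{ subject to }Et=s,\tag{P}$$

$$\text{Maximize }\langle s,y\rangle\text{ subject to }y\in K,\ \|y\|'=1.\tag{P$'$}$$

They have solutions $\hat t,\hat y$ and a common value $\rho>0$. The *relative gap* of a feasible pair $(t,y)$ is $1-\langle s,y\rangle/\|t\|$.

Fix conjugate exponents $p,q\in(1,\infty)$, let $r=\max\{p,q\}$, and define

$$f(u)=\frac{\|u\|^p}{p},\qquad g(v)=\frac{(\|v\|')^q}{q},\qquad G(u,v)=f(u)+g(v)-\langle u,v\rangle\ge0 .$$

The functions $f$ and $g$ are convex conjugates. Thus $v\in\partial f(u)$, $u\in\partial g(v)$, and $G(u,v)=0$ are equivalent, and each implies $\langle u,v\rangle=\|u\|^p=(\|v\|')^q$.

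Call $(t,w)$ *admissible* if $Et=s$ and $w\in K$. Then $\langle t,w\rangle=\langle s,w\rangle$. With $\hat w=\rho^{p-1}\hat y$ we have $G(\hat t,\hat w)=0$, so every admissible pair satisfies

$$G(t,w)=G(t,\hat w)+G(\hat t,w).\tag{2.0.1}$$

The *UMD constant* $\beta\ge1$ is the least number such that

$$\mathbb E\Big\|\sum\epsilon_jX_j\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum X_j\Big\|^2$$

for all finite square integrable martingale difference sequences $(X_j)$ in $\mathbb R^m$ and all signs $\epsilon_j$. It equals $1$ for inner product norms, and is therefore finite for every norm. A norm and its dual have the same constant [10, Section 4.2].

**2.1. Theorem** (Burkholder).

(i) [4; 10, Section 4.5] *There is a function $U:\mathbb R^m\times\mathbb R^m\to\mathbb R$ such that $U(0,0)=0$,*

$$U(x,y)\ge\|y\|^2-\beta^2\|x\|^2,$$

*and $z\mapsto U(x+z,y+z)$ and $z\mapsto U(x+z,y-z)$ are concave for all $x,y$.*

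(ii) [5] *For $x,y$ in a Euclidean space, let*

$$B_p(x,y)=r^{1-p}\Big(|x|-\frac{|y|}{r-1}\Big)(|x|+|y|)^{p-1}.$$

*Then $pB_p(x,y)\le|x|^p-(|y|/(r-1))^p$, and $\tau\mapsto B_p(x+\tau h,y+\tau h')$ is convex whenever $|h'|\le|h|$.*

We may take $U$ even, by averaging it with $U(-x,-y)$. It is continuous, since it is finite and separately concave in the coordinates of $x+y$ and $x-y$.

For a finite sequence $\mathbf d=(d_1,\dots,d_k)$ in $\mathbb R^m$, put

$$x(\mathbf d)=\sum_jd_j,\qquad S(\mathbf d)_i=\Big(\sum_jd_{j,i}^2\Big)^{1/2}.$$

We now define a potential $V$, a size $[\mathbf d]$, their dual versions $V'$ and $[\mathbf d]'$, and a constant $M\ge1$. There are two settings.

*Setting I (any norm).* Take $p=q=2$ and $M=\beta^2\Lambda$. With independent uniform random signs $\epsilon_j$, let

$$V(\mathbf d)=-\frac1{2\beta^2}\,\mathbb E\,U\Big(x(\mathbf d),\sum\epsilon_jd_j\Big),\qquad[\mathbf d]=\frac1\beta\Big(\mathbb E\Big\|\sum\epsilon_jd_j\Big\|^2\Big)^{1/2}.$$

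Define $V'$ and $[\cdot]'$ in the same way from the dual norm. The expectations are finite averages, so these functions are deterministic.

*Setting II (explicit potentials).* Suppose that $\|u\|\le\|u\|_p\le D\|u\|$ for all $u$, and that $\Lambda_p$ bounds the operator norm of $E$ on $l_p$. Take $M=D(r-1)^2\Lambda_p$. With $x=x(\mathbf d)$ and $S=S(\mathbf d)$, let

$$V(\mathbf d)=D^{-p}\sum_iB_p(x_i,S_i),\qquad[\mathbf d]=\frac{\|S\|_p}{D(r-1)},$$

$$V'(\mathbf d)=\sum_iB_q(x_i,S_i),\qquad[\mathbf d]'=\frac{\|S\|_q}{r-1}.$$

The $l_p$ norm is the case $D=1$. After multiplication by a constant, every norm falls under Setting II for some $D$.

**2.2. Lemma.** *In both settings the following hold, and* (a)–(c) *also hold for $V'$, $[\cdot]'$, $\|\cdot\|'$, and $q$.*

(a) *$V$ is continuous on sequences of each length and is convex in the last term. Moreover $V(\emptyset)=0$, $V(\mathbf d,0)=V(\mathbf d)$, and $V(d)\ge0$ for a single vector $d$.*

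(b) $pV(\mathbf d)\le\|x(\mathbf d)\|^p-[\mathbf d]^p$.

(c) *Deleting terms does not increase $[\mathbf d]$, and $[\cdot]$ is a norm on sequences of length one.*

(d) *For sequences of equal length,* $\big|\sum_j\langle e_j,Ed_j\rangle\big|\le M[\mathbf d][\mathbf e]'$.

*Proof.* In Setting I, (a) and (b) follow from Theorem 2.1(i). The inequality $V(d)\ge0$ holds because $d\mapsto V(d)$ is even, convex, and zero at $0$. Jensen's inequality gives (c). For (d), apply the Cauchy–Schwarz inequality to

$$\sum_j\langle e_j,Ed_j\rangle=\mathbb E\Big\langle\sum\epsilon_je_j,\;E\sum\epsilon_jd_j\Big\rangle.$$

In Setting II, appending a vector with $i$th coordinate $\tau$ changes the $i$th summand to the value of $B_p$ at the planar vectors $(x_i+\tau,0)$ and $(S_i,\tau)$. This is convex in $\tau$ by Theorem 2.1(ii). Also $B_p(\tau,\tau)\ge0$, since $r\ge2$. The rest of (a) and all of (c) are immediate. Part (b) follows from Theorem 2.1(ii) together with $\|u\|_p\le D\|u\|$ and $\|v\|_q\le\|v\|'$.

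For independent standard normal variables $Z_j$ we have

$$\mathbb E\Big\|\sum Z_jd_j\Big\|_p^p=\mathbb E|Z_1|^p\,\|S(\mathbf d)\|_p^p.$$

This gives the Marcinkiewicz–Zygmund inequality $\|S(Ed_1,\dots,Ed_k)\|_p\le\Lambda_p\|S(\mathbf d)\|_p$. The Cauchy–Schwarz inequality in $j$ and Hölder's inequality in $i$ now give (d). ∎

Let $\Theta(\mathbf d)$ be the subdifferential at $0$ of $d\mapsto V(\mathbf d,d)$, and define $\Theta'$ from $V'$ in the same way. By (a), both $\Theta(\emptyset)$ and $\Theta'(\emptyset)$ contain $0$. In Setting II, differentiation shows that $\Theta(\mathbf d)$ is the product of the sets

$$D^{-p}p\,r^{1-p}\operatorname{Sgn}(x_i)\,(|x_i|+cS_i)(|x_i|+S_i)^{p-2},\qquad c=\max\{2-p,0\}.\tag{2.2.1}$$

Here $\operatorname{Sgn}(0)=[-1,1]$, and the set is $\{0\}$ if $S_i=0$. For $\Theta'$, replace $p$ by $q$ and $D$ by $1$.

The next inequality takes the place of strong convexity.

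**2.3. Lemma.** *Let $u_j=u_0+d_1+\dots+d_j$, $\theta_0=0$, and $\theta_j\in\Theta(d_1,\dots,d_j)$ for $1\le j\le k$. Then, for every $u$,*

$$\sum_{j=1}^k\langle\theta_j-\theta_{j-1},u-u_j\rangle\le\frac1p\Big(\|u-u_0\|^p-[d_1,\dots,d_k,u-u_k]^p\Big).$$

*The corresponding dual inequality also holds.*

*Proof.* Put $d_{k+1}=u-u_k$. Summation by parts turns the left side into $\sum_{j=0}^k\langle\theta_j,d_{j+1}\rangle$. By the definition of $\Theta$,

$$\langle\theta_j,d_{j+1}\rangle\le V(d_1,\dots,d_{j+1})-V(d_1,\dots,d_j).$$

Sum over $j$ and use Lemma 2.2(b). ∎

For faster rates we need to know how closely a small gap locates the solution. We say that a norm has *convexity type* $a\in[2,\infty]$ with constant $C_0$ if all unit vectors $u_1,u_2$ satisfy

$$\|u_1-u_2\|\le C_0\big(1-\|(u_1+u_2)/2\|\big)^{1/a}.$$

A zeroth power is read as $1$, so every norm has type $\infty$. The $l_p$ and Schatten $p$-norms have type $\max\{p,2\}$, with a constant depending only on $p$ [2].

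**2.4. Lemma.** *Suppose that the norm and its dual have convexity types $a$ and $a'$ with constant $C_0$, and that $\frac12\le\rho\le1$. Let $(t,w)$ be admissible and put $G=G(t,w)$. Then*

$$\|u-\hat t\|^p\le C(G^{p/a}+G)\qquad\text{for }u\in\{t\}\cup\partial g(w),$$

$$(\|v-\hat w\|')^q\le C(G^{q/a'}+G)\qquad\text{for }v\in\{w\}\cup\partial f(t).$$

*Moreover, $\|t\|\,\|w\|'\ge c_0$ whenever $G\le c_0$. The constants $C,c_0>0$ depend only on $p,a,a',C_0$.*

*Proof.* Let $Y(\xi,\zeta)=\xi^p/p+\zeta^q/q-\xi\zeta$. We have the decomposition into nonnegative terms

$$G(u,v)=Y(\|u\|,\|v\|')+\big(\|u\|\,\|v\|'-\langle u,v\rangle\big).\tag{2.4.1}$$

By (2.0.1), both terms are at most $G$ for each of the pairs $(t,\hat w)$ and $(\hat t,w)$.

The growth of $Y$ gives $\|t\|^p+(\|w\|')^q\le C(1+G)$. Hence $\|u\|^p+(\|v\|')^q\le C(1+G)$ for the vectors in the statement. This proves the two estimates whenever $G$ exceeds a fixed positive constant.

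Now let $G$ be small. The convex functions $Y(\cdot,\rho^{p-1})$ and $Y(\rho,\cdot)$ vanish at $\rho$ and $\rho^{p-1}$, respectively. Their second derivatives near these points are bounded below by a positive constant, uniformly for $\rho\in[\frac12,1]$. It follows that

$$\big|\,\|u\|-\rho\,\big|+\big|\,\|v\|'-\rho^{p-1}\big|\le C\sqrt G\tag{2.4.2}$$

for all the vectors in the statement. In particular, the last assertion holds.

By the bound on the second term of (2.4.1), the unit vectors $t/\|t\|$ and $\hat t/\rho$ both have inner product at least $1-CG$ with $\hat y$. For $u\in\partial g(w)$, the unit vectors $u/\|u\|$ and $\hat t/\rho$ both have inner product at least $1-CG$ with $w/\|w\|'$. In either case the midpoint has norm at least $1-CG$, so the two unit vectors are within $CG^{1/a}$ of each other. With (2.4.2) and $a\ge2$, this proves the first estimate. The second follows in the same way, using $\hat t/\rho$ and $t/\|t\|$ as the test vectors. ∎

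## 3. Algorithm

Choose one of the two settings.

*Step 0.* Choose $u_0,v_0\in\mathbb R^m$ and $\mu>0$. The *standard start* is $u_0=v_0=0$, $\mu=1$. Put $d_0=\theta_0=\eta_0=0$ and $k=1$.

*Step 1.* Let

$$\eta_k=\eta_{k-1}+\frac{\mu^q}{M}\big(s-E(u_{k-1}+d_{k-1})\big).$$

Find $e_k$ with $\eta_k\in\Theta'(e_1,\dots,e_k)$.

*Step 2.* Put $v_k=v_{k-1}+e_k$ and compute $Ev_k$.

*Step 3.* Find $d_k$ and $\theta_k\in\Theta(d_1,\dots,d_k)$ such that

$$Ev_k-M\mu^p(\theta_k-\theta_{k-1})\in\partial f(u_{k-1}+d_k).$$

*Step 4.* Put $u_k=u_{k-1}+d_k$ and compute $Eu_k$.

*Step 5.* Let

$$t_k=s+\frac1k\sum_{j=1}^k(u_j-Eu_j),\qquad w_k=\frac1k\sum_{j=1}^kEv_j.$$

If $w_k\ne0$, put $y_k=w_k/\|w_k\|'$.

*Step 6.* If $w_k\ne0$ and the relative gap of $(t_k,y_k)$ is acceptable, solve the consistent system $Ax=b-t_k$ and stop. Otherwise replace $k$ by $k+1$ and go to Step 1.

Every pair $(t_k,w_k)$ is admissible. Within an iteration, only Steps 2 and 4 require solves, since Step 1 uses stored values. In Setting II the history enters only through the vectors $x$ and $S$, so the state consists of $O(m)$ numbers. In Setting II with $p=2$, the iteration is that of [6].

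When the norm and its dual have convexity types $a$ and $a'$, we also use the following *restarted algorithm*, with tolerance $\varepsilon\in(0,\frac12]$.

*Step R1.* Run the algorithm from the standard start until it gives a pair $(t,y)$ with relative gap at most $\frac12$. Divide $b$, $s$, and $t$ by $\|t\|$. Put $w=y$ and $\delta=\frac12$.

*Step R2.* If $w\ne0$ and $(t,w/\|w\|')$ has relative gap at most $\varepsilon$, undo the scaling and stop.

*Step R3.* Put $R=\delta^{1/a}$ and $R'=\delta^{1/a'}$. Start afresh with $u_0=t$, $v_0=w$, and $\mu^p=R^{1-p}R'$, and iterate until $G(t_k,w_k)\le\delta/2$. Replace $(t,w,\delta)$ by $(t_k,w_k,\delta/2)$ and go to Step R2.

## 4. Feasibility and Convergence

**4.1. Lemma.** *Steps 1 and 3 always have solutions. In Setting II, each amounts to minimizing a strictly convex function. For the $l_p$ norm in Setting II, each splits into $m$ independent, strictly monotone scalar inclusions.*

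*Proof.* After rescaling, either step asks for a zero of a map

$$H(d)=\Theta(\mathbf d,d)+\partial h(d),$$

or of its dual version, where $\mathbf d$ is fixed and $h$ is a finite convex function. By Lemma 2.2(a), $H$ has nonempty compact convex values, is locally bounded, and has a closed graph.

For $\theta\in\Theta(\mathbf d,d)$, the subgradient inequality and Lemma 2.2(b), (c) give

$$\langle\theta,d\rangle\ge V(\mathbf d,d)-V(\mathbf d,d,-d)\ge V(\mathbf d,d)+\frac{[d]^p-\|x(\mathbf d)\|^p}{p}.$$

Also $\langle\zeta,d\rangle\ge h(d)-h(0)$ for $\zeta\in\partial h(d)$. The convex functions $V(\mathbf d,\cdot)$ and $h$ have affine minorants, and $p>1$. Hence there is a Euclidean ball $Q$ centered at $0$ such that $\langle\xi,d\rangle>0$ whenever $d\in\partial Q$ and $\xi\in H(d)$.

Let $Q'$ be a closed ball containing $H(Q)$, and let $\pi$ be the Euclidean projection onto $Q$. By Kakutani's theorem, the map $(d,\xi)\mapsto\{\pi(d-\xi)\}\times H(d)$ has a fixed point in $Q\times Q'$. If $d$ were on $\partial Q$, then $\xi$ would be a nonpositive multiple of $d$, which is impossible. Thus $d$ is interior and $\xi=0$.

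In Setting II, regard (2.2.1) as a function of the $i$th coordinate of the last increment. Then $x=x_i$ has derivative $1$, and $S=S_i$ has derivative $\dot S\in[-1,1]$. Where $x>0$, the derivative of (2.2.1) has the sign of

$$(1+c\dot S)(x+S)+(p-2)(1+\dot S)(x+cS).$$

For $p\ge2$ we have $c=0$, and this is positive. For $p<2$ it equals

$$(1-c)\big(x+(1+c+c\dot S)S\big)>0.$$

The case $x<0$ is symmetric, and any jump at $x=0$ is upward and is filled in by $\operatorname{Sgn}$. Therefore $\Theta(\mathbf d,\cdot)$ is the subdifferential of a separable strictly convex function. For the $l_p$ norm, $h$ is separable as well. ∎

**4.2. Lemma.** *For any start, any $k\ge1$, and any $u\in\partial g(w_k)$ and $v\in\partial f(t_k)$,*

$$G(t_k,w_k)\le\frac Mk\left(\frac{(\mu\|u-u_0\|)^p}{p}+\frac{(\|v-v_0\|'/\mu)^q}{q}\right).\tag{4.2.1}$$

*Proof.* Let $L(u,v)=f(u)+\langle v,s-Eu\rangle$, and first let $u,v$ be arbitrary. Step 3 gives

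$$L(u_j,v_j)-L(u,v_j)\le M\mu^p\langle\theta_j-\theta_{j-1},u-u_j\rangle.$$

Step 1 gives

$$L(u_j,v)-L(u_j,v_j)=M\mu^{-q}\langle\eta_j-\eta_{j-1},v-v_j\rangle-\langle v-v_j,E(d_j-d_{j-1})\rangle.$$

Put $X=[d_1,\dots,d_k,u-u_k]$ and $X'=[e_1,\dots,e_k,v-v_k]'$. Since $d_0=0$,

$$\sum_{j=1}^k\langle v-v_j,E(d_j-d_{j-1})\rangle=\sum_{j=1}^{k-1}\langle e_{j+1},Ed_j\rangle+\langle v-v_k,Ed_k\rangle.$$

By Lemma 2.2(c), (d), the absolute value of this sum is at most $MXX'$. Adding the two relations above over $j$ and applying Lemma 2.3 twice, we obtain

$$\begin{aligned}\frac1M\sum_{j=1}^k\big(L(u_j,v)-L(u,v_j)\big)\le{}&\frac{(\mu\|u-u_0\|)^p}{p}+\frac{(\|v-v_0\|'/\mu)^q}{q}\\&+XX'-\frac{(\mu X)^p}{p}-\frac{(X'/\mu)^q}{q}.\end{aligned}$$

The second line is nonpositive by Young's inequality. Let $\bar u$ and $\bar v$ be the averages of $u_1,\dots,u_k$ and $v_1,\dots,v_k$. Since $L$ is convex in its first argument and affine in its second, $L(\bar u,v)-L(u,\bar v)$ is at most the right side of (4.2.1).

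Now take $u$ and $v$ as in the statement. Since $t_k-\bar u=s-E\bar u$ and $v\in\partial f(t_k)$,

$$L(\bar u,v)=f(\bar u)+\langle v,t_k-\bar u\rangle\ge f(t_k).$$

Since $w_k=E\bar v$ and $u\in\partial g(w_k)$,

$$L(u,\bar v)=f(u)-\langle w_k,u\rangle+\langle s,w_k\rangle=\langle s,w_k\rangle-g(w_k).$$

Subtraction gives $G(t_k,w_k)\le L(\bar u,v)-L(u,\bar v)$. ∎

**4.3. Theorem.** *Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and run the algorithm in either setting from the standard start. For every $k>(r-1)M$, the vector $y_k$ is defined and*

$$1-\frac{\langle s,y_k\rangle}{\|t_k\|}\le\frac{(r-1)M}{k}.\tag{4.3.1}$$

*In Setting I the right side is $\beta^2\Lambda/k$.*

*If the iteration is continued indefinitely, then $(t_k)$ and $(y_k)$ are bounded, and their cluster points solve* (P) *and* (P′), *respectively. If the norm is strictly convex, $(t_k)$ converges. If it is smooth, $(y_k)$ converges.*

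*Proof.* In (4.2.1) we have $\|u\|^p=(\|w_k\|')^q$ and $(\|v\|')^q=\|t_k\|^p$. Put $\kappa=(r-1)M/k<1$. Since $p/q$ and $q/p$ are at most $r-1$,

$$G(t_k,w_k)\le\kappa\big(f(t_k)+g(w_k)\big).$$

Consequently,

$$\langle s,w_k\rangle\ge(1-\kappa)\big(f(t_k)+g(w_k)\big)\ge(1-\kappa)\|t_k\|\,\|w_k\|'.$$

The middle expression is positive because $Et_k=s\ne0$. Thus $w_k\ne0$, and (4.3.1) follows.

By duality,

$$\rho\ge\langle s,y_k\rangle\ge(1-\kappa)\|t_k\|\ge(1-\kappa)\rho.$$

Both objective values therefore tend to $\rho$, which proves the assertions on boundedness and cluster points. Strict convexity makes the solution of (P) unique, and smoothness does the same for (P′). ∎

**4.4. Corollary.** *Let $m\ge2$, let the norm be $l_1$ or $l_\infty$, and let $0<\varepsilon<1$. With the explicit potentials of Setting II, a relative gap $\varepsilon$ is reached in $O(\Lambda\varepsilon^{-1}\log^3m)$ solves.*

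*Proof.* For $l_\infty$, take $p=\max\{2,\log m\}$. For $l_1$, take $q=\max\{2,\log m\}$ and divide the norm by $3$, which changes neither $\|E\|$ nor the relative gap. In both cases $D=3$ and $\Lambda_p=3\Lambda$ are allowed. Apply (4.3.1). ∎

**4.5. Theorem.** *Suppose that the norm and its dual have convexity types $a\ge p$ and $a'\ge q$ with constant $C_0$, and put $\sigma=1-1/a-1/a'$. For $0<\varepsilon\le\frac12$, the restarted algorithm stops after at most*

$$CM\varepsilon^{-\sigma}\quad\text{solves if }\sigma>0,\qquad CM\log(1/\varepsilon)\quad\text{solves if }\sigma=0.$$

*The constant $C$ depends only on $p,a,a',C_0$. In Setting I the inequalities $a\ge p$ and $a'\ge q$ are automatic.*

*Proof.* By Theorem 4.3, Step R1 takes at most $2(r-1)M+1$ iterations. After the scaling, $\frac12\le\rho\le1$ and $G(t,w)=1-\langle s,w\rangle\le\frac12$. Thus every execution of Step R3 begins with $G(t,w)\le\delta\le\frac12$.

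Consider one such execution. Write $G_k=G(t_k,w_k)$, and take $u,v$ as in Lemma 4.2. Apply Lemma 2.4 to the starting pair and to $(t_k,w_k)$. Since $p/a\le1$ and $\delta\le1$,

$$\|u-u_0\|^p\le C\big(\delta^{p/a}+\delta+G_k^{p/a}+G_k\big)\le C'R^p(1+G_k/\delta).$$

In the same way, $(\|v-v_0\|')^q\le C'(R')^q(1+G_k/\delta)$. The choice of $\mu$ gives $(\mu R)^p=(R'/\mu)^q=RR'=\delta^{1-\sigma}$. Hence (4.2.1) yields

$$G_k\le\frac{C'M\delta^{-\sigma}}{k}\,(\delta+G_k).$$

For $k\ge3C'M\delta^{-\sigma}$ this implies $G_k\le\delta/2$.

Once $\delta\le c_0\varepsilon$, Lemma 2.4 and (2.4.1) show that $w\ne0$ and that the relative gap is at most

$$\frac{G(t,w)}{\|t\|\,\|w\|'}\le\varepsilon.$$

It remains to sum $1+3C'M\delta^{-\sigma}$ over the values $\delta=2^{-j}>c_0\varepsilon$, $j\ge1$. ∎

**4.6. Corollary.** *Let $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le\frac12$. For the $l_p$ norm, a relative gap $\varepsilon$ is reached with*

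$$O_p\big(\Lambda\,\varepsilon^{-|1/2-1/p|}\big)$$

*solves, uniformly in $m$, $n$, $A$, and $b$. Besides its two solves, each iteration requires $2m$ monotone scalar root searches and $O(m)$ arithmetic operations and powers. The same bound on the number of solves holds for the Schatten $p$-norm on a space of matrices.*

*Proof.* The convexity types are $\max\{p,2\}$ and $\max\{p/(p-1),2\}$, so $\sigma=|1/2-1/p|$. For $l_p$, use Setting II with $D=1$, together with Lemma 4.1. For the Schatten norm, use Setting I and the fact that its UMD constant is bounded in terms of $p$ alone [10, Section 5.4]. ∎

A bound $\Lambda$ need not be known beforehand. One may try $\Lambda=1,2,4,\dots$, allow each trial its guaranteed number of iterations, and stop when the computed gap is small enough. This changes the total by a constant factor.

As an example, consider approximation by trigonometric polynomials of a given degree on $m$ equally spaced points. By the discrete form of M. Riesz's theorem, $\|E\|$ is bounded on $l_p$, $1<p<\infty$, independently of $m$ and the degree. Corollary 4.6 then requires $O_p(\varepsilon^{-|1/2-1/p|})$ fast Fourier transforms, however fine the grid.

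## 5. Lower Bounds

A *$k$-solve method* is a deterministic procedure that knows the norm, $b$, $\Lambda$, and $\varepsilon$, evaluates $E$ at no more than $k$ adaptively chosen vectors, and returns a vector $t$. It has no other access to $A$, and its other computations are unrestricted. It *succeeds* if $Et=Eb$ and $\|t\|\le(1+\varepsilon)\rho$. Every orthogonal projection arises as $E$ for some $A$.

The next construction adapts the resisting-oracle arguments of Nemirovsky [13] and of Woodworth and Srebro [19].

**5.1. Lemma.** *Let $N=k+2$, and write the points of $\mathbb R\times\mathbb R^{3N}\times\mathbb R^{3N}$ as $(\xi,\alpha,\gamma)$. Let $\xi_0,h>0$. For every $k$-solve method on this space there are a vector $b_0$ and an orthogonal projection $E_0$ such that:*

(i) *every feasible point has $\xi=\xi_0$, and some feasible point has $\alpha=0$ and $|\gamma|=h$;*

(ii) *if the output is feasible, then it has $|\alpha|\ge h/(2N)$.*

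*Proof.* For orthonormal $\psi_1,\dots,\psi_N\in\mathbb R^{3N}$, put

$$\omega_0=(0,-\psi_1,\psi_1),\qquad\omega_j=(0,\psi_j+\psi_{j+1},\psi_j-\psi_{j+1})\quad(1\le j<N).$$

These vectors and $(1,0,0)$ are mutually orthogonal. Let $E_0$ project onto their span, and let

$$b_0=(\xi_0,0,0)+\frac{h}{2\sqrt N}\,\omega_0.$$

With $\alpha_j=\langle\alpha,\psi_j\rangle$ and $\gamma_j=\langle\gamma,\psi_j\rangle$, feasibility means

$$\xi=\xi_0,\qquad\gamma_1-\alpha_1=\frac h{\sqrt N},\qquad\gamma_{j+1}-\alpha_{j+1}=\gamma_j+\alpha_j\quad(1\le j<N).\tag{5.1.1}$$

The choice $\alpha=0$, $\gamma=hN^{-1/2}\sum_j\psi_j$ proves (i).

We may assume that the method makes exactly $k$ queries, and we treat its output as query $k+1$. Fix $\psi_1$, and hence $b_0$, in advance. After query $i$, choose a unit vector $\psi_{i+1}$ orthogonal to $\psi_1,\dots,\psi_i$ and to the $\alpha$ and $\gamma$ parts of the first $i$ queries. This imposes at most $3i<3N$ conditions. Query $i$ is then orthogonal to every $\omega_j$ with $j>i$. Its answer therefore depends only on $\psi_1,\dots,\psi_{i+1}$ and agrees with the final $E_0$.

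The output has $\alpha_N=\gamma_N=0$. If it is feasible, summing (5.1.1) gives $2\sum_{j<N}\alpha_j=-h/\sqrt N$. The Cauchy–Schwarz inequality proves (ii). ∎

**5.2. Theorem.** *Let $0<\varepsilon\le1$.*

(i) *If $\Lambda\ge2$ and $k+2<\Lambda/(4\varepsilon)$, then there are $m$ and a norm on $\mathbb R^m$ with $\beta\le2$ for which every $k$-solve method fails on some problem with $\|E\|\le\Lambda$.*

(ii) *Let $1<p<\infty$, $p\ne2$. There are constants $c_p,C_p>0$ with the following property. If $\Lambda\ge C_p$ and*

$$k+2\le c_p\Lambda\varepsilon^{-|1/2-1/p|},$$

*then, for some $m$, every $k$-solve method fails on some $l_p$ problem in $\mathbb R^m$ with $\|E\|\le\Lambda$.*

*Proof.* (i) On the space of Lemma 5.1, put $\lambda=\Lambda/2$ and

$$\|(\xi,\alpha,\gamma)\|=\max\{\lambda(|\xi|+|\alpha|),\,|\gamma|\}.$$

This norm lies between $2^{-1/2}$ and $2^{1/2}$ times the inner product norm $(\lambda^2\xi^2+\lambda^2|\alpha|^2+|\gamma|^2)^{1/2}$. Hence $\beta\le2$, and every orthogonal projection has norm at most $2\lambda=\Lambda$.

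Take $\xi_0=1/\lambda$ and $h=1$. Then $\rho=1$, while a feasible output has norm at least $1+\lambda/(2N)>1+\varepsilon$.

(ii) Let $\lambda\ge1$. Split $z=(\xi,\alpha,\gamma)$ into two blocks:

$$z_1=(\xi,\alpha),\ z_2=\gamma\quad\text{if }p>2,\qquad z_1=\alpha,\ z_2=(\xi,\gamma)\quad\text{if }p<2.$$

Put $\mathcal N(z)=(\lambda^p|z_1|^p+|z_2|^p)^{1/p}$. We first embed this norm almost isometrically, up to a scale factor, in $l_p$, while preserving orthogonality.

For $i=1,2$, let $F_i$ be a matrix acting on block $i$, with $m_i$ rows and independent standard normal entries. Put $J_i=F_i(F_i^TF_i)^{-1/2}$, so that $J_i^TJ_i=I$. Let $\nu_i=m_i^{1/p-1/2}$, and let $\kappa_p$ denote the $L_p$ norm of a standard normal variable. By the strong law of large numbers, almost surely as $m_i\to\infty$,

$$\|J_iz_i\|_p=(1+o(1))\kappa_p\nu_i|z_i|,\qquad\|J_iz_i\|_q=(1+o(1))\kappa_q\nu_i^{-1}|z_i|.$$

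These estimates are uniform in $z_i$, because the blocks have fixed dimension.

Since $p\ne2$, we can let $m_1,m_2\to\infty$ with $\nu_1/\nu_2\to\lambda$. For large $m=m_1+m_2$, the map $J=J_1\oplus J_2$ then satisfies

$$\sup_{z\ne0}\frac{\|Jz\|_p}{\mathcal N(z)}\le(1+\varepsilon)\inf_{z\ne0}\frac{\|Jz\|_p}{\mathcal N(z)},\tag{5.2.1}$$

$$\|J\|_{2\to p}\le3\kappa_p\lambda\nu_2,\qquad\|J^T\|_{p\to2}=\|J\|_{2\to q}\le3\kappa_q/\nu_2.$$

Fix such a $J$. To data $(E_0,b_0)$ on the small space associate

$$E=I-J(I-E_0)J^T,\qquad b=Jb_0.$$

Then $E$ is an orthogonal projection whose $l_p$ norm is at most $C_p\lambda$, where $C_p=1+9\kappa_p\kappa_q$. We take $\lambda=\Lambda/C_p$.

The feasible residuals for $(E,b)$ are exactly the images under $J$ of those for $(E_0,b_0)$, and one evaluation of $E_0$ suffices to evaluate $E$. A $k$-solve method on $\mathbb R^m$ with output $t$ thus gives a $k$-solve method on the small space with output $J^Tt$. Apply Lemma 5.1 to this method, with

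$$(\xi_0,h)=(1/\lambda,\ \varepsilon^{1/p})\quad\text{if }p>2,\qquad(\xi_0,h)=(1,\ \varepsilon^{1/2})\quad\text{if }p<2.$$

In both cases the point in Lemma 5.1(i) has $\mathcal N\le1+\varepsilon$. With $\ell=\min\{p,2\}$, a feasible output $z$ satisfies

$$\mathcal N(z)^\ell\ge1+\Big(\frac{\lambda h}{2N}\Big)^\ell=1+\varepsilon\Big(\frac{\lambda\varepsilon^{-|1/2-1/p|}}{2N}\Big)^\ell.$$

Take $c_p=1/(510\,C_p)$. The last expression is then at least $1+255\varepsilon\ge(1+\varepsilon)^8$, so $\mathcal N(z)\ge(1+\varepsilon)^4$. By (5.2.1), a feasible output of the original method has $\|t\|_p\ge(1+\varepsilon)^2\rho$. The method therefore fails. ∎

Theorem 5.2 shows that the dependence on $\Lambda$ and $\varepsilon$ in Theorem 4.3 and in the $l_p$ part of Corollary 4.6 cannot be improved uniformly in the dimension. We do not know whether the factor $\beta^2$ can be reduced.
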